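Claude

*Autonomous unpublished manuscript*

UDC 519.85

# The exact bit complexity of strongly monotone variational inequalities in high dimension: variance reduction and quantization

**Abstract.** Each of $M\ge2$ devices holds an $L$-Lipschitz, $\mu$-strongly monotone operator on $\mathbb R^d$. The devices seek the zero of the average operator by broadcasting bits. They may use shared randomness, any number of rounds and unlimited local computation. We determine the number of bits per coordinate that this takes when $d\to\infty$ and the failure probability tends to zero. Put $\kappa=L/\mu$ and
$$N=\tfrac12\Big(M+\sqrt{M^2+4(M-1)(\kappa^2-1)}\Big).$$
Reducing a natural primal–dual error from $R$ to $\varepsilon$ takes exactly $N\log_2(R/\varepsilon)$ bits per coordinate, for every $\varepsilon<R$. If only the distance to the solution has to reach $\varepsilon$, the answer is the same up to an additive $O(N\log N)$. For two devices, $N=\kappa+1$. The lower bound holds for all protocols, already on affine operators. It shows that the quantized variance-reduced extragradient method has the optimal order of communication when a number is counted as $O(1)$ bits. The exact constant is attained by a method with local resolvents and random vector quantization.

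**Keywords:** variational inequalities, quantization, variance reduction, communication complexity, lower bounds.

## 1. Introduction

We study the variational inequality (VI)
$$\text{find } z^*\in\mathbb R^d \text{ such that } \langle F(z^*),z-z^*\rangle\ge0\quad\forall z\in\mathbb R^d,\qquad F=\frac1M\sum_{m=1}^MF_m. \tag{1}$$
There are no constraints, so (1) means $F(z^*)=0$. The operator $F_m$ is known only to device $m$. Two examples are standard.

**Minimization.** If $F_m=\nabla f_m$ with $f_m$ convex, then $z^*$ minimizes $\sum_mf_m$.

**Saddle points.** If $F_m=(\nabla_xf_m,-\nabla_yf_m)$ with $f_m$ convex–concave, then $z^*$ is a saddle point of $\sum_m f_m$.

Communication can be saved by letting only some devices speak, or by shortening their messages. We ask how much can be saved by these or any other means.

### 1.1. The quantized extragradient method

Beznosikov, Gasnikov, Zainullina, Maslovskii and Pasechnyuk [1] gave a unified analysis of methods built on the extragradient scheme of Alacaoglu and Malitsky [2]. Their method QVR-ES combines both savings. In each iteration one random device sends a quantized vector. With probability $1-\tau$, all devices also send their operators at a new reference point.

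Take an unbiased quantizer with $\mathbb E\|Q(x)\|^2\le\omega\|x\|^2$, and let $\tau=M/(M+1)$. For Lipschitz operators, the analysis in [1] gives
$$O\big((M+\sqrt{\omega M}\,\kappa)\log(R/\varepsilon)\big) \tag{2}$$
iterations. Their methods Quant-ES and Coord-ES shorten a message by a factor $\omega$ or $d$, and their iteration bounds grow by the same factor. This suggests that each bit of accuracy has a fixed price in transmitted bits. We compute that price.

### 1.2. From oracle calls to bits

• **Oracle lower bounds.** Han, Xie and Zhang [3] and Zhou [4] show that the factor $\sqrt M$ is necessary for linear-span methods under mean-square smoothness. Lower bounds for arbitrary randomized methods are known for matrix–vector products [5, 6], function values [7], and bit or inner-product queries to a subgradient [8]. All these models restrict what a message may contain.

• **Compression for VIs.** The method MASHA [9] saves a factor of up to $\sqrt M$ in communication, and its authors conjecture that its bounds cannot be improved. Beznosikov, Takáč and Gasnikov [10] prove lower bounds for classes of methods with partial participation or random sparsification. For minimization with one worker, Lin, Kostina and Hassibi [11] obtain sharp trade-offs within a class of quantized gradient methods.

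• **Arbitrary protocols.** Tsitsiklis and Luo [12] proved a lower bound of order $d\log(1/\varepsilon)$ for two devices. Alistarh and Korhonen [13] extended it to $M$ devices and left the dependence on the condition number open. Linear systems and regression are treated in [14, 15]. These results do not determine the dependence on $\kappa$ in high dimension.

• **Ideas that we use.** Our method is a variant of Point-SAGA [16], which was extended to saddle problems in [17]. We combine it with random spherical codes [18] and successive refinement [19]. The lower bound uses the rectangle property of protocols and concentration on the orthogonal group [20]. It also adapts the pinning idea of [21, 22], in which a few extra observations make posterior correlations small.

### 1.3. Our contribution

• **An exact formula.** For Lipschitz, strongly monotone components and $d\to\infty$, we find the bit complexity of (1), including the constant. It is exact at every accuracy for the primal–dual error, and exact to leading order as $\varepsilon\to0$ for the distance to the solution.

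• **A Lyapunov function for all protocols.** We attach to an arbitrary protocol one residual per device. A message that lowers the sender's residual raises those of the other devices. A convexity inequality then converts this bookkeeping into bits.

• **A method that attains the bound.** It uses shared randomness, local resolvents and codebooks of exponential size. It is optimal in communication, and we make no claim about its computational cost.

## 2. Results

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The inner product of matrices is the Frobenius one.

### 2.1. Main assumptions

**Assumption 1.** For all $m$ and $z_1,z_2\in\mathbb R^d$,
$$\langle F_m(z_1)-F_m(z_2),z_1-z_2\rangle\ge\mu\|z_1-z_2\|^2,\qquad \|F_m(z_1)-F_m(z_2)\|\le L\|z_1-z_2\|.$$

The *primal–dual error* of a point $z$ and vectors $g=(g_1,\dots,g_M)$ is $\sqrt{V(z,g)}$, where
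$$V(z,g)=\|z-z^*\|^2+\frac1{ML^2}\sum_{m=1}^M\|g_m-F_m(z^*)\|^2 .$$

**Assumption 2.** $V(0,0)\le R^2$.

The parameters $M,\mu,L,R$ are public.

**Definition 1.** In a *protocol*, the devices write bits on a common board. The board and the shared randomness determine who writes next. Each bit is an arbitrary measurable function of the board, the writer's operator, and shared and private randomness. The output is a function of the board and the shared randomness.

This includes networks with a server that holds no data, even if the server's messages are free.

**Definition 2.** A rate $\beta$ is *achievable* if, for all large $d$, there is a protocol that writes at most $\beta d$ bits in total and whose failure probability tends to zero as $d\to\infty$, uniformly under Assumptions 1 and 2. We write $\mathcal B(\varepsilon)$ for the infimum of achievable rates when the goal is $\|z-z^*\|\le\varepsilon$. We write $\mathcal B_V(\varepsilon)$ for the infimum when the goal is $V(z,g)\le\varepsilon^2$.

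### 2.2. Main theorem

The number $N$ from the abstract is the larger root of
$$(N-1)(N-M+1)=(M-1)\kappa^2. \tag{3}$$
It satisfies $\max\{M,\sqrt{M-1}\,\kappa\}\le N\le M+\sqrt{M-1}\,\kappa$.

**Theorem 1.** *Let $M\ge2$, $L\ge\mu>0$ and $0<\varepsilon<R$. Under Assumptions 1 and 2:*

• *for the primal–dual error,*
$$\mathcal B_V(\varepsilon)=N\log_2\frac R\varepsilon; \tag{4}$$

• *for the distance to the solution,*
$$N\log_2\frac{R}{10N^2\varepsilon}\le\mathcal B(\varepsilon)\le N\log_2\frac R\varepsilon, \tag{5}$$
$$\mathcal B(\varepsilon)\ge(N-M)\log_2\frac R\varepsilon-2N. \tag{6}$$

*The lower bounds hold even if all the operators are affine.*

By (5), $\mathcal B(\varepsilon)/\log_2(R/\varepsilon)\to N$ as $\varepsilon\to0$. By (6), if $\kappa^2\ge M+1$, then $\mathcal B(\varepsilon)=\Theta(N\log(R/\varepsilon))$ as soon as $\varepsilon/R$ is below an absolute constant.

The upper bounds are proved in Appendix A. For the lower bounds we need two lemmas.

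For even $d$, let $\mathcal J_d=\{J\in\mathbb R^{d\times d}:J^\top=-J,\ J^2=-I\}$. A *uniform* element of $\mathcal J_d$ is $OJ_0O^\top$, where $J_0\in\mathcal J_d$ is fixed and $O$ is Haar distributed on $O(d)$. For a skew-symmetric matrix $K$ with singular values $1>\sigma_1\ge\dots\ge\sigma_{d/2}$, each occurring twice, put
$$\Phi(K)=-\ln\det(I+iK)=-\sum_j\ln(1-\sigma_j^2)\ \ge\ \tfrac12\|K\|_F^2 .$$

The first lemma says how much information is needed to move the mean of $J$ to $K$. It is proved in Appendix B.

**Lemma 1.** *Let $d\ge20$ be even and $J$ uniform in $\mathcal J_d$. Let $E\subset\mathcal J_d$ have probability $e^{-H}>0$, and put $K=\mathbb E[J\mid J\in E]$. Then $\|K\|<1$ and, with an absolute constant $C$,*
$$\Phi(K)\le\frac{10H}d,\qquad \Phi(K)\le\frac{2H}d+Cd^{-1/4}\Big(1+\frac Hd\Big)^{3/2}.$$

**Lemma 2.** *For every $x\in\mathbb R^d$ and $\eta>0$, the function*
$$K\mapsto\Phi(K)+\ln\big(\eta+\|x\|^2-\|Kx\|^2\big)$$
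*is convex on the set of skew-symmetric matrices with $\|K\|<1$.*

**Proof.** The function $\Phi$ is convex, so assume $x\ne0$. Differentiate twice in a skew-symmetric direction $A$. Put $c=Kx$, $h=Ax$ and $r=\|x\|^2-\|c\|^2>0$. The second derivative of the logarithm is
$$-\frac{2\|h\|^2}{\eta+r}-\frac{4\langle c,h\rangle^2}{(\eta+r)^2}.$$
So it suffices to prove $\Phi''\ge2\|h\|^2/r+4\langle c,h\rangle^2/r^2$.

Let $W=I+iK\succ0$. For every Hermitian $T$,
$$\Phi''=\|W^{-1/2}(iA)W^{-1/2}\|_F^2\ge2\operatorname{tr}(T\,iA)-\operatorname{tr}(TWTW).$$
Put $p=x-ic$. Then $Wp=(I+K^2)x$ is real, and $p^*Wp=r$. For a real vector $v$ and a real number $s$, take $w=iv$ and $T=wp^*+pw^*+s\,pp^*$. We have $w^*Ww=\|v\|^2$, and $p^*Ww$ is purely imaginary. Hence
$$\operatorname{tr}(T\,iA)=2\langle v,h\rangle-2s\langle c,h\rangle,\qquad \operatorname{tr}(TWTW)=2r\|v\|^2+s^2r^2-2|p^*Ww|^2 .$$
The choice $v=h/r$, $s=-2\langle c,h\rangle/r^2$ gives the required inequality. ∎

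**Proof of Theorem 1.** Steps 1–7 prove the lower bound in (5). Step 8 deduces (4) and (6).

Fix an achievable rate $\beta$ and a number $\eta>0$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to even $d\to\infty$, with all other parameters fixed.

**Step 1. The instance.** By scaling, we may assume $R=4N$. Put $u=\sqrt{\kappa^2-1}/N$. Equation (3) gives
$$1-(M-1)u^2=M/N. \tag{7}$$
In particular, $u<1$ and $Mu^2\le2$. Let $b$ be a public unit vector, and let $J_1,\dots,J_M$ be independent and uniform in $\mathcal J_d$. Define
$$F_m(z)=\mu z+N\mu\big(ub-J_m(b-uz)\big). \tag{8}$$
The linear part is $\mu(I+\sqrt{\kappa^2-1}\,J_m)$, so Assumption 1 holds. Since $\|F_m(0)\|\le\sqrt2N\mu$, we have $\|z^*\|\le\sqrt2N$ and $\|F_m(z^*)\|\le2\sqrt2NL$. Thus $V(0,0)\le10N^2$, and Assumption 2 holds.

Project the output $\tilde z$ onto the ball of radius $R$, and fix all the coins by averaging. After padding, we obtain a deterministic protocol with exactly $B\le\beta d$ bits and
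$$\mathbb E\|\tilde z-z^*\|^2\le\varepsilon^2+o(1). \tag{9}$$

We ignore transcripts of probability zero. The inputs that produce a given transcript form a product set $E_1\times\dots\times E_M$. So the $J_m$ are independent given the board, and a message changes only its sender's conditional law. Put
$$K_m=\mathbb E[J_m\mid\text{board}],\qquad\Gamma_m=I+K_m^2=I-K_m^\top K_m .$$

**Step 2. A modified protocol.** Let $\delta=d^{-1/4}$ and $\Lambda=\ln d$. Call device $m$ *settled* if
$$\operatorname{Var}(\langle y,J_mx\rangle\mid\text{board})\le\delta\quad\text{for all unit vectors }x,y.$$
Initially these variances are at most $1/(d-1)$, so every device is settled.

In turn $t=1,\dots,B$, the sender $m_t$ first writes the original bit. Then, while it is not settled, it takes a violating pair $x,y$ determined by the board and writes the sign of $\langle y,(J_{m_t}-K_{m_t})x\rangle$. We call these bits *extra*.

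A superscript $t$ denotes the value after turn $t$. Define the public vectors
$$\xi^t=(K_{m_t}^t-K_{m_t}^{t-1})X_{m_t}^{t-1},\qquad Y_m^t=\sum_{s\le t:\ m_s=m}\xi^s,\qquad X_m^t=b-u\sum_{k\ne m}Y_k^t .$$
The $\xi^t$ are martingale differences. In a turn of device $m$, the vector $X_m$ and the matrices $K_k$ with $k\ne m$ do not change. Let $Z^t$ be the matrix obtained by stacking $K_1^t,\dots,K_M^t$ and the rows $(X_1^t)^\top,\dots,(X_M^t)^\top$. It is a martingale.

We abort and output $0$ if the number of extra bits reaches $\lceil d^{3/4}\rceil$, or if $\|Z^t\|_F>\Lambda$ after a turn. All processes are constant from then on. Thus, at the start of every executed turn, all devices are settled and $\|Z\|_F\le\Lambda$.

**Step 3. Moment bounds.** There are at most $2^{B'}$ final transcripts, where $B'=B+\lceil d^{3/4}\rceil$. For the final transcript put $H_m=-\ln\mathbb P(J_m\in E_m)$. Then $\sum_mH_m$ is minus the logarithm of the probability of that transcript. Its mean is at most $B'\ln2$, and it exceeds $B'\ln2+x$ with probability at most $e^{-x}$. Lemma 1 therefore gives
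$$\mathbb E\sum_m\Phi(K_m^B)\le2\beta\ln2+o(1),\qquad \mathbb E\sum_m\|K_m^B\|_F^2=O(1). \tag{10}$$

Let $w_m=\mathbb E\|Y_m^B\|^2$. In a turn of device $m$, both $K_mX_m$ and $Y_m$ increase by $\xi^t$. In other turns, $Y_m$ is fixed and $K_mX_m$ has a centered increment. Hence $\mathbb E\langle K_m^BX_m^B,Y_m^B\rangle=w_m$. The Cauchy–Schwarz inequality and the orthogonality of martingale differences give
$$w_m\le\mathbb E\|X_m^B\|^2=1+u^2\sum_{k\ne m}w_k .$$
Summing over $m$ and using (7) and (10), we obtain
$$\sum_t\mathbb E\|\xi^t\|^2\le N,\qquad\mathbb E\|Z^B\|_F^2=O(1). \tag{11}$$

An extra bit reveals the sign of a conditionally centered variable $\chi$ with $|\chi|\le2$ and conditional variance above $\delta$. The conditional mean of $|\chi|$ is then at least $\delta/2$. So this bit changes $K_m$ by at least $\delta^2/4$ in conditional mean squared Frobenius norm. By (10), the expected number of extra bits is $O(\delta^{-2})=O(d^{1/2})$.

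By Markov's inequality, both kinds of abort have probability $o(1)$. Thus (9) holds for the modified protocol as well.

**Step 4. New vectors avoid known directions.** We claim that
$$\sum_t\mathbb E\|Z^{t-1}\xi^t\|^2=O(\Lambda^4d^{-1/8}). \tag{12}$$
Let $\zeta=d^{-1/16}$. Put $\tau_0=0$, and let $\tau_{j+1}$ be the first $t>\tau_j$ with $\|Z^t-Z^{\tau_j}\|_F>\zeta$, or $\infty$ if there is none. By (11) and orthogonality, the expected number of finite $\tau_j$ is $O(\zeta^{-2})$.

Consider an executed turn $t$ with $\tau=\tau_j<t\le\tau_{j+1}$. Put $m=m_t$ and $A^t=K_m^t-K_m^{t-1}$. Then
$$\|Z^{t-1}\xi^t\|\le\|Z^\tau A^tX_m^\tau\|+2\Lambda\zeta\|A^t\|_F .$$
By (10), the squares of the last terms have total expectation $O(\Lambda^2\zeta^2)$.

For the first terms, fix $j$ and $m$, and condition on the board at time $\tau$. If the protocol has not stopped, then by orthogonality their squares have total conditional expectation at most
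$$\mathbb E\big[\|Z^\tau(J_m-K_m^\tau)X_m^\tau\|^2\mid\text{board at }\tau\big]\le\delta\|Z^\tau\|_F^2\|X_m^\tau\|^2\le\delta\Lambda^4 .$$
Here we used, for each row of $Z^\tau$, that device $m$ is settled. The sum in (12) is therefore $O(\delta\Lambda^4\zeta^{-2}+\Lambda^2\zeta^2)$, as claimed.

Put $P_m=K_mX_m-Y_m$. This process starts at zero. Its increment is $0$ in turns of device $m$ and $-uK_m^{t-1}\xi^t$ in other turns. By (12),
$$\mathbb E\|P_m^B\|^2=o(1). \tag{13}$$

**Step 5. The Lyapunov function.** Define the residuals
$$r_m=\eta+\langle X_m,\Gamma_mX_m\rangle,\qquad\bar r=\frac1M\sum_mr_m .$$
Thus $r_m-\eta$ is the conditional variance of the vector $J_mX_m$. With $a=u^2/(1+u^2)$, put
$$\Psi=\sum_m\Phi(K_m)+(1-a)\sum_m\ln r_m+aMN\ln\bar r .$$
By (7), $(1-a)M+aMN=N$. We show that $\mathbb E\Psi^B\ge\Psi^0-o(1)$.

Consider a turn of device $m$, with increment $\xi$. Primes denote values after the turn. Write
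$$\Psi=\big[\Phi(K_m)+\ln r_m\big]+\sum_{k\ne m}\Phi(K_k)+\varphi_m(r),$$
$$\varphi_m(r)=(1-a)\sum_k\ln r_k-\ln r_m+aMN\ln\bar r .$$
By Lemma 2 and Jensen's inequality, the bracket does not decrease in conditional expectation. The middle sum does not change. The residuals change as follows:
$$r_m'-r_m=-\|\xi\|^2+2\langle X_m,K_m\xi\rangle,$$
$$r_k'-r_k=u^2\|\xi\|^2-2u\big(\langle X_k,\xi\rangle-\langle K_kX_k,K_k\xi\rangle\big)-u^2\|K_k\xi\|^2\qquad(k\ne m).$$
So $r'-r=\|\xi\|^2v+e_1+e_2$, where $v_m=-1$ and $v_k=u^2$ for $k\ne m$. The vector $e_1$ is linear in $\xi$, so it is conditionally centered. Moreover,
$$\|e_1\|=O(\Lambda\|Z\xi\|),\qquad\|e_2\|=O(\|Z\xi\|^2).$$
Since $\|\xi\|\le2\Lambda$, we also have $\|r'-r\|=O(\Lambda\|\xi\|)$.

At every positive vector $r$, equation (7) and the inequality between the arithmetic and harmonic means give
$$\langle\nabla\varphi_m(r),v\rangle=a\Big(\sum_k\frac1{r_k}-\frac{M^2}{\sum_kr_k}\Big)\ge0 .$$
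On $[\eta,\infty)^M$ the gradient of $\varphi_m$ is bounded and Lipschitz. Integrating along the segment from $r$ to $r'$, we get
$$\varphi_m(r')-\varphi_m(r)\ge\langle\nabla\varphi_m(r),e_1\rangle-O\big(\Lambda^2\|\xi\|\,\|Z\xi\|+\|Z\xi\|^2\big).$$
The first term has mean zero. By (11), (12) and the Cauchy–Schwarz inequality, the remainders have total expectation $O(\Lambda^4d^{-1/16})=o(1)$. Hence $\mathbb E\Psi^B\ge\Psi^0-o(1)$.

Now $\Psi^0=N\ln(1+\eta)\ge0$, and concavity of the logarithm gives $\Psi\le\sum_m\Phi(K_m)+N\ln\bar r$. Therefore
$$\mathbb E\sum_m\Phi(K_m^B)\ge-N\ln\mathbb E\bar r^B-o(1). \tag{14}$$

**Step 6. An accurate output forces small residuals.** In this step all quantities are taken at time $B$. Put
$$p=b-u\tilde z,\qquad f=\frac MN\tilde z+Mub-\sum_mK_mp .$$
By (8) and conditional independence,
$$\vartheta^2:=\Big(\frac M{N\mu}\Big)^2\,\mathbb E\big[\|F(\tilde z)\|^2\mid\text{board}\big]=\|f\|^2+\sum_m\langle p,\Gamma_mp\rangle .$$
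By (9), $\mathbb E\vartheta^2\le(M\kappa\varepsilon/N)^2+o(1)$.

Let $S_m=(I-uK_m)^{-1}$ and $G=I+\sum_m(S_m-I)$. The matrix $S_m$ is normal, commutes with $\Gamma_m$, and has norm at most one. Its eigenvalues have real part at least $1/(1+u^2)$. By (7),
$$(1+u^2)\langle x,Gx\rangle\ge\frac MN\|x\|^2\quad\text{for all }x. \tag{15}$$

We compare two approximate solutions of $Gx=b$. The first is $p$. The identity
$$(1+u^2)(S_m-I)=uK_m-u^2I+u^2S_m\Gamma_m,$$
together with (7) and the definition of $f$, gives
$$(1+u^2)(Gp-b)=-uf+u^2\sum_mS_m\Gamma_mp .$$
The norm of the right side is at most $\sqrt{u^2+Mu^4}\,\vartheta\le\sqrt3\,u\vartheta$.

The second is $\hat p=b-u\sum_kY_k$. From $X_m=\hat p+uY_m$ and $Y_m=K_mX_m-P_m$ we obtain
$$X_m=S_m(\hat p-uP_m),\qquad G\hat p-b=u\sum_mS_mP_m .$$
By (15), $\|\hat p-p\|\le\sqrt3\,u(N/M)\vartheta+O(\sum_m\|P_m\|)$. Consequently,
$$\Big(\sum_m\langle X_m,\Gamma_mX_m\rangle\Big)^{1/2}\le\vartheta+\sqrt M\|\hat p-p\|+\sum_m\|P_m\|\le(1+\sqrt6)\frac NM\vartheta+O\Big(\sum_m\|P_m\|\Big).$$
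Now use (13), $\kappa^2\le N^2/(M-1)$ and $R=4N$:
$$\mathbb E\bar r^B\le\eta+\frac{12\kappa^2\varepsilon^2}M+o(1)\le\eta+\Big(\frac{10N^2\varepsilon}R\Big)^2+o(1). \tag{16}$$

**Step 7. The bound (5).** Combine (10), (14) and (16). Let $d\to\infty$ and then $\eta\to0$. This gives $\beta\ge N\log_2\big(R/(10N^2\varepsilon)\big)$.

**Step 8. Restarts.** Let $\beta$ be achievable for the goal $V\le\varepsilon^2$, with output $(\tilde z,g)$. We may assume $\sum_mg_m=0$, because projecting onto this subspace does not increase $V$. Each device can form the operator
$$F_m'(z)=\frac R\varepsilon\Big(F_m\big(\tilde z+\tfrac\varepsilon Rz\big)-g_m\Big).$$
These operators satisfy Assumption 1, and they are affine if the $F_m$ are. They satisfy Assumption 2 whenever the first run has succeeded.

So $k$ runs with fresh randomness reach the error $R(\varepsilon/R)^k$ at rate $k\beta$. For fixed $k$ the failure probability still tends to zero. By (5),
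$$k\beta\ge kN\log_2(R/\varepsilon)-N\log_2(10N^2).$$
Letting $k\to\infty$ proves the lower bound in (4).

It remains to prove (6), which is trivial if $4\varepsilon\ge R$. Otherwise, run a protocol that finds $\tilde z$ with $\|\tilde z-z^*\|\le\varepsilon$. Then let each device send $g_m=Q(F_m(\tilde z))$, using the quantizer of Appendix A.1 with $1-\alpha=(\varepsilon/R)^2$. This adds $M\log_2(R/\varepsilon)+o(1)$ to the rate.

The root mean square of $\|F_m(\tilde z)\|/L$ over $m$ is at most $2R$. By (17) below, that of $\|g_m-F_m(z^*)\|/L$ is at most $3\varepsilon+o(1)$ with probability tending to one. So $V\le(4\varepsilon)^2$, and (4) gives
$$\mathcal B(\varepsilon)+M\log_2\frac R\varepsilon\ge N\log_2\frac R{4\varepsilon}.$$
This is (6). ∎

### 2.3. Analysis for various methods

The instance (8) satisfies the assumptions of [1] with no composite term and with exactly Lipschitz operators. So the lower bounds apply to the wider class studied there. The statements below concern small $\varepsilon$ and large $d$.

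• **QVR-ES and VR-ES.** For $\omega=O(1)$, bound (2) amounts to $O(N\log(R/\varepsilon))$ transmitted vectors. By (5), every protocol needs $\Omega(dN\log(R/\varepsilon))$ bits. If a number is counted as $O(1)$ bits, then biased compression, error feedback and local steps can gain only a constant factor. Under the same convention, the saving of order $\sqrt M$ in [9] is the largest possible.

• **Quant-ES and Coord-ES.** Suppose the operator is split between two devices. A method that writes $O(d/\omega)$ bits per iteration needs $\Omega(\omega\kappa\log(R/\varepsilon))$ iterations. A method that writes $O(1)$ bits per iteration needs $\Omega(d\kappa\log(R/\varepsilon))$ iterations. These are the orders obtained in [1].

• **Saddle problems.** Write (8) as $F_m(z)=\mu z+sJ_mz+c_m$, where $s=\sqrt{L^2-\mu^2}$, and put
$$f_m(x,y)=\tfrac\mu2\|x\|^2-\tfrac\mu2\|y\|^2+s\langle x,J_my\rangle+\langle c_m,x-y\rangle .$$
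The associated operators on $\mathbb R^{2d}$ satisfy Assumption 1, and the saddle point is $(z^*,z^*)$. So half of the lower bound in (5) holds for bilinearly coupled saddle problems.

• **Quant-Prox** (Appendix A). This method attains the upper bounds in (4) and (5). It approaches the optimal constant by using many rounds, each with a small fraction of a bit per coordinate.

## 3. Conclusion

In high dimension, one bit of accuracy in problem (1) costs $N$ transmitted bits per coordinate, where $N$ is the larger root of (3). The result is exact for unconstrained problems whose components share the constants $\mu$ and $L$, in the limit $d\to\infty$. We have not determined the exact constant for problems with a composite term, with unequal Lipschitz constants, or with components that are not themselves strongly monotone.

## APPENDIX

## A. Analysis of the optimal method

### A.1. The quantizer

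Fix $\alpha\in(0,1)$ and put $n=\lceil-\frac d2\log_2(1-\alpha)\rceil$. For each message, the shared randomness supplies $2^n$ fresh independent uniform unit vectors.

To send $x$, a device writes the index of the vector $c$ that maximizes $\langle c,x\rangle$. It also writes a number $\ell$, which is $\min\{\|x\|,dLR\}$ rounded to a multiple of $LR/d$. This takes $n+O(\log d)$ bits. The decoded vector is $Q(x)=\sqrt\alpha\,\ell c$.

For fixed $s\in(0,1)$, a coordinate of a uniform unit vector exceeds $s$ with probability $(1-s^2)^{d/2}e^{o(d)}$. Hence, for $x\ne0$, we have $\langle c,x\rangle/\|x\|\to\sqrt\alpha$ in probability. The component of $c$ orthogonal to $x$ has a uniform direction. So, for bounded $x$ and $y$ independent of the codebook,
$$\|Q(x)\|^2=\alpha\|x\|^2+o(1),\qquad\langle Q(x),y\rangle=\alpha\langle x,y\rangle+o(1) \tag{17}$$
in probability, uniformly in $x$ and $y$. In particular, $\|Q(x)-x\|^2=(1-\alpha)\|x\|^2+o(1)$.

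### A.2. The quantized proximal method

**Algorithm 1 (Quant-Prox).**

**Parameters:** $\gamma=\frac1{(N-1)\mu}$, $\alpha\in(0,1)$, number of rounds $T$.

**Initialization:** $z=0$ and $g_1=\dots=g_M=0$.

**Repeat** $T$ times:

1. Each device solves $y_m+\gamma F_m(y_m)=z+\gamma g_m$ and puts $\Delta_m=F_m(y_m)-g_m$.
2. Each device sends $q_m=Q(\Delta_m)$.
3. Everyone sets $z\leftarrow z-\gamma\sum_mq_m$ and, for all $m$, $g_m\leftarrow g_m+q_m-\frac1{M-1}\sum_{k\ne m}q_k$.

The equation in line 1 has a unique solution by Assumption 1. The updates preserve $\sum_mg_m=0$.

**Lemma 3.** *Let $\sum_mg_m=0$. Let $V_m$ be the value of $V$ after line 3 is applied with $q_m=\Delta_m$ and $q_k=0$ for $k\ne m$. Then*
$$\sum_m(V_m-V)\le-\frac MN\,V .$$

**Proof.** Put
$$\hat z=z-z^*,\quad\hat g_m=g_m-F_m(z^*),\quad\hat y_m=y_m-z^*,\quad\hat f_m=F_m(y_m)-F_m(z^*),$$
and let $\lambda=1/((M-1)L^2)$. The update replaces $z$ by $y_m$ and $g_m$ by $F_m(y_m)$. Since $\sum_k\hat g_k=0$, it changes $\sum_k\|\hat g_k\|^2$ by $\frac M{M-1}(\|\hat f_m\|^2-\|\hat g_m\|^2)$. Thus
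$$V_m-V=\|\hat y_m\|^2+\lambda\|\hat f_m\|^2-\|\hat z\|^2-\lambda\|\hat g_m\|^2 .$$

Let $\theta=1-1/N$. The choice of $\gamma$ and equation (3) give
$$\theta(1+2\gamma\mu)=1+\frac1N,\qquad\theta\gamma^2=\lambda-\frac1{NL^2}.$$
By strong monotonicity and then the Lipschitz condition,
$$\theta\|\hat y_m+\gamma\hat f_m\|^2\ge\|\hat y_m\|^2+\lambda\|\hat f_m\|^2+\frac1N\Big(\|\hat y_m\|^2-\frac{\|\hat f_m\|^2}{L^2}\Big)\ge\|\hat y_m\|^2+\lambda\|\hat f_m\|^2 .$$
Finally, $\hat y_m+\gamma\hat f_m=\hat z+\gamma\hat g_m$. The cross terms cancel when we sum over $m$, so
$$\sum_m(V_m-V)\le(\theta-1)M\|\hat z\|^2+(\theta\gamma^2-\lambda)\sum_m\|\hat g_m\|^2=-\frac MNV.\qquad∎$$

**Corollary 1.** $\mathcal B(\varepsilon)\le\mathcal B_V(\varepsilon)\le N\log_2(R/\varepsilon)$.

**Proof.** The proof of Lemma 3 also shows that $\|\Delta_m\|^2\le CL^2V$. Here and below $C$ depends only on $M$ and $\kappa$.

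Expand the value $V^+$ after one round as a quadratic function of $q_1,\dots,q_M$. By (17), the terms that contain only $q_m$ sum to $\alpha(V_m-V)+o(1)$. The codebooks are independent, so $\langle q_m,q_k\rangle=\alpha^2\langle\Delta_m,\Delta_k\rangle+o(1)$ for $k\ne m$. Lemma 3 gives
$$V^+\le\Big(1-\frac{\alpha M}N+C\alpha^2\Big)V+o(1)$$
in probability, uniformly over instances and over states with bounded $V$.

Take $\alpha$ small, and let $T$ be the least integer with $(1-\alpha M/N+C\alpha^2)^TR^2<\varepsilon^2$. This $T$ does not depend on $d$, so after $T$ rounds $V\le\varepsilon^2$ with probability tending to one. The number of bits per coordinate tends to $\frac{MT}2\log_2\frac1{1-\alpha}$ as $d\to\infty$. As $\alpha\to0$, this quantity tends to $N\log_2(R/\varepsilon)$. ∎

## B. Proof of Lemma 1

For a unit vector $x$, the vector $Jx$ is uniform on the unit sphere of $x^\perp$. It is not almost surely constant on $E$, so $\|Kx\|<1$. Hence $\|K\|<1$.

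For a skew-symmetric $A$ with singular values $t_1,\dots,t_{d/2}$, each occurring twice, put
$$\psi_d(t)=\ln\mathbb E\exp\big(\tfrac12\langle A,J\rangle\big)=\ln\mathbb E\exp\Big(\sum_jt_jJ_{2j,2j-1}\Big).$$
The last expression is convex and invariant under sign changes of the $t_j$. So it is nondecreasing in each $t_j\ge0$. Choose $A$ with the same invariant planes as $K$. Jensen's inequality on $E$ gives
$$H\ge\sum_jt_j\sigma_j-\psi_d(t). \tag{18}$$

**Large singular values.** Let $e$ be the first basis vector and $y=Je$. Given $y$, we have $J=ye^\top-ey^\top+J'$, where $J'$ is uniform on $\{e,y\}^\perp$. For $A$ in canonical block form,
$$\tfrac12\langle A,J\rangle=t_1y_2+\tfrac12\langle A',J'\rangle,$$
where $A'$ is $A$ with its first block set to zero. Compression to a subspace does not increase singular values. Therefore
$$\psi_d(t)\le\ln\mathbb E\exp(t_1y_2)+\psi_{d-2}(t_2,t_3,\dots). \tag{19}$$

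The density of $y_2$ is proportional to $(1-s^2)^{(d-4)/2}$. Tilt it by $\exp(ts)$ with $t\ge0$, and call the new mean $\sigma$. Integration by parts gives
$$(d-2)\sigma=t\,\mathbb E_t(1-y_2^2)\le t(1-\sigma^2).$$
The derivative of the Legendre transform at $\sigma$ equals $t$. Hence
$$\sup_{t\ge0}\big(t\sigma-\ln\mathbb E\exp(ty_2)\big)\ge-\frac{d-2}2\ln(1-\sigma^2).$$
Apply (19) $k$ times and optimize $t_1,\dots,t_k$ in (18). For any choice of the remaining $t_j\ge0$,
$$H\ge-\frac{d-2k}2\sum_{j\le k}\ln(1-\sigma_j^2)+\sum_{j>k}t_j\sigma_j-\psi_{d-2k}(t_{k+1},\dots). \tag{20}$$
Take $k=\lceil d/4\rceil$ and $t_j=0$ for $j>k$. The first $k$ terms make up at least half of $\Phi(K)$, so $H\ge d\,\Phi(K)/10$. This is the first inequality.

**Small singular values.** In the rest of the proof, $C$ denotes absolute constants. We show that, for even $n\ge6$,
$$\psi_n(t)\le\frac{\|t\|^2}{2(n-2)}\Big(1+\frac{C\max_jt_j}n\Big). \tag{21}$$

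We use concentration on $SO(n)$ [20, Chapter 5]. It states that a function $\phi$ which is $1$-Lipschitz in the Frobenius norm satisfies $\ln\mathbb E\exp(s(\phi-\mathbb E\phi))\le Cs^2/n$ for all real $s$ under Haar measure. Consequently, a change of measure with relative entropy $D$ changes the mean of $\phi$ by at most $C\sqrt{D/n}$.

The set $\mathcal J_n$ consists of two orbits of $SO(n)$, and it suffices to bound the exponential moment on each. Fix an orbit and a skew-symmetric $A$. Put $f=\langle A,J\rangle$ and $g=\operatorname{tr}(AJAJ)$. For $p<q$, let $\partial_{pq}$ be differentiation along conjugation by rotations in the coordinate plane $(p,q)$. Direct computation gives
$$\sum_{p<q}\partial_{pq}^2f=-2(n-2)f,\qquad\sum_{p<q}(\partial_{pq}f)^2=2\|JA-AJ\|_F^2=4(\|A\|_F^2-g).$$
In particular, $\mathbb Ef=0$. Let $\mathbb E_\theta$ denote expectation under the tilt $\exp(\theta f)$, for $0\le\theta\le1$. Integration by parts yields
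$$(n-2)\,\mathbb E_\theta f=2\theta\big(\|A\|_F^2-\mathbb E_\theta g\big),\qquad(n-2)\,\mathbb Ef^2=2\big(\|A\|_F^2-\mathbb Eg\big). \tag{22}$$

The group $SO(n)$ acts irreducibly on skew-symmetric matrices, so $\mathbb Ef^2=2\|A\|_F^2/(n-1)$. The second identity in (22) then gives $\mathbb Eg\ge0$.

Since $|g|\le\|A\|_F^2$, the relative entropy of the tilt is at most $\theta\,\mathbb E_\theta f\le4\|A\|_F^2/(n-2)$. The function $g$ is $2\|A\|\|A\|_F$-Lipschitz in $J$, and the map $O\mapsto OJ_0O^\top$ is $2$-Lipschitz. Concentration gives
$$\mathbb E_\theta g\ge-C\|A\|\,\|A\|_F^2/n .$$
Integrating the first identity in (22) over $\theta\in[0,1]$, we get
$$\ln\mathbb E\exp f\le\frac{\|A\|_F^2}{n-2}\Big(1+\frac{C\|A\|}n\Big).$$
Replacing $A$ by $A/2$ proves (21).

**Combining the two estimates.** In (20) take $k=\lceil\sqrt d\rceil$, $n=d-2k$, and $t_j=(n-2)\sigma_j$ for $j>k$. For these $j$ we have $\sigma_j^2\ge-(1-\sigma_{k+1}^2)\ln(1-\sigma_j^2)$. So (20) and (21) give
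$$H\ge\frac{n-2}2\,(1-C\sigma_{k+1})\,\Phi(K).$$
Since $\sigma_{k+1}^2\le\Phi(K)/k$, it follows that
$$\Phi(K)\le\frac{2H}d+Cd^{-1/4}\big(\Phi(K)+\Phi(K)^{3/2}\big).$$
Substituting $\Phi(K)\le10H/d$ in the last term proves the second inequality. ∎
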